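# The Minimax Cost of Ignorable Missingness in Noisy Low-tubal-rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shang, Li and Chen constructed confidence intervals for the entries of a uniformly sampled low-tubal-rank tensor and proposed extending them to non-uniform sampling. We show that intervals of that length cannot be extended to data that are missing at random. Take a well-conditioned $d\times d\times d_3$ tensor of tubal rank $r$ with logarithmic incoherence, and let $D=rdd_3$. About $n$ uniformly chosen entries are observed with Gaussian noise. An unknown rule, which sees only these observations, then adds at most about $\varepsilon n$ entries, and the analyst is not told which ones. However strong the signal is made, every honest interval for an entry is, in the worst case, $1+\varepsilon D/\sqrt n$ times longer than the uniform-sampling standard error, up to a logarithmic factor. We also give the bound for all signal strengths down to the spectral noise level. Matching upper bounds hold up to logarithmic factors for fixed $\varepsilon$, and for all $\varepsilon\le1$ when the signal-to-noise ratio is polynomially large. The results assume a sampling rate of at most $1/2$, at least logarithmically many observations per tube, and $n\ge D\cdot\mathrm{polylog}$.

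**Key words.** Missing at random, minimax lower bound, tubal rank, confidence interval.

**MSC codes.** 62C20, 62D10, 62F25.

## 1 Introduction

### 1.1 Background and motivation

The low-tubal-rank model describes a video by a low-rank matrix at each temporal frequency [10]. Shang, Li and Chen [16] developed statistical inference for this model, following related work on matrices [2, 21] and Tucker tensors [13]. Given an accurate initialization and a strong signal, their estimate of an entry is asymptotically normal. Its standard error is of order $\sigma\sqrt{D/n}$, where $\sigma$ is the noise level and $D$ is the order of the number of free parameters. The sample size need only exceed $D$ by logarithmic factors.

Their theory assumes uniform sampling, and they name non-uniform mechanisms as the next problem. The standard assumption beyond value-independent sampling is that the data are *missing at random* (MAR) [15]. Whether an entry is measured may then depend on the observed values, but not on the unobserved ones. For instance, a monitoring system may order extra measurements after inspecting a routine survey. Such mechanisms are called *ignorable* because they drop out of the likelihood. It is natural to expect that an ignorable and nearly uniform mechanism changes the intervals very little.

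The completion results we know of do not address this expectation. Semi-random completion [4, 6] concerns recovery under unknown observation probabilities. Inference from adaptively sampled matrices [5] uses a known policy, and [3] studies informative missingness. Lower bounds such as those of [18] allow missingness to depend on unobserved values.

The closest impossibility results come from other fields. Robins and Ritov [14] showed that unknown ignorable propensities obstruct inference when the outcome model is nonparametric. We borrow their device of a prior that links the mechanism to the signal, although our outcome model is parametric. In regression with $q$ parameters and $n\gtrsim q^3$, adaptive designs can inflate the error of one coordinate by $\sqrt{q\log n}$; see [9] and [12, Proposition 2.2]. There the design is unrestricted and the order of collection is known. Our design is nearly uniform and its order is hidden. The order is also hidden in the monotone adversary model of [11], which gives lower bounds for particular classification algorithms.

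### 1.2 Our contributions

All results concern Gaussian noise, the class in Definition 2.1, and the sampling regime in Assumption 3.1.

Our main result, Theorem 3.1, is a lower bound for all procedures. For strong signals, a follow-up sample of relative size $\varepsilon$ multiplies the minimax entrywise error by $1+\varepsilon D/\sqrt n$, up to a logarithmic factor. The nearly linear sample size of [16] must therefore be replaced by $n\gtrsim\varepsilon^2D^2$, again up to logarithms. Note that $D^2$ exceeds the number of entries in the tensor. The proof rests on an identity showing that a hidden stopping rule can imitate a shift of the underlying signal.

Two upper bounds show that this is the true cost. Theorem 3.2 matches the lower bound for fixed $\varepsilon$, up to logarithmic factors, and shows that the root mean squared error keeps its uniform-sampling order. Theorem 3.3 treats every $\varepsilon$ for polynomially strong signals. It also shows that, for such signals, value-independent non-uniformity costs only a constant factor.

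### 1.3 Paper organization

Section 2 gives the notation and the model. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Tensor tubal rank and notations

Times $k$ and frequencies $t$ are indexed by $\mathbb Z_{d_3}$. Put $\omega=e^{-2\pi\mathrm i/d_3}$. The Fourier slices of a real tensor $A$ are $\mathbf A^{(t)}=\sum_k\omega^{tk}A(:,:,k)$. The t-product $AB$ and the transpose $A^\dagger$ act on these slices as the matrix product and the conjugate transpose. For tubes, the t-product is circular convolution, written $*$.

The inner product and the norms $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are entrywise. We also use $\|A\|=\max_t\|\mathbf A^{(t)}\|$ and $\|A\|_*=d_3^{-1}\sum_t\|\mathbf A^{(t)}\|_*$. Parseval's identity gives
$$|\langle A,B\rangle|\le\|A\|\,\|B\|_*,\qquad \|AB\|_F\le\|A\|\,\|B\|_F,\qquad \|AB\|_*\le\|A\|_F\|B\|_F .$$

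**Definition 2.1 (parameter space).** Let $\Theta$ be the set of $\mathcal T\in\mathbb R^{d\times d\times d_3}$ whose Fourier slices all have rank $r$, nonzero singular values in $[\lambda,3\lambda]$, and singular-vector matrices with row norms at most $\mu\sqrt{r/d}$.

We write $\mathcal T=\mathcal U\mathcal S\mathcal V^\dagger$ for the skinny t-SVD. The tangent space at $\mathcal T$ is $\mathbb S=\{\mathcal UA+B\mathcal V^\dagger\}$, with orthogonal projection $\mathsf P$. For a set $A$ of entries, $\mathsf P_A$ sets all other entries to zero. The tensors $Z_{i\cdot}$ and $Z_{\cdot j}$ keep only the $i$th horizontal slice and the $j$th lateral slice of $Z$. The letters $c,C$ denote positive absolute constants.

### 2.2 Model set-up

The complete data are $\mathcal Y=\mathcal T+\xi$, with independent $\mathcal N(0,\sigma^2)$ noise. A mechanism $g$ draws a set $\Omega$ with probability $g(\Omega\mid\mathcal Y)$, and we observe $(\Omega,\mathcal Y_\Omega)$. A *uniform mask of rate $p$* contains each entry independently with probability $p$. This is the design of the real-data experiment in [16], whose theory uses sampling with replacement.

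**Definition 2.2 (MAR mechanisms).** The class $\mathfrak G_{\rm MAR}$ consists of the mechanisms with two properties. First, $g(A\mid y)$ depends on $y$ only through $y_A$. Second, for every $y$, the law $g(\cdot\mid y)$ lies between those of the uniform masks of rates $p$ and $2p$, in the stochastic order given by inclusion.

The lower bound needs only a much smaller class.

**Definition 2.3 (follow-up mechanisms).** Let $0<\varepsilon\le1$. Independently of the other entries and of $\mathcal Y$, each entry is put in the *core* $\Omega_0$ with probability $p$, in the *reserve* $\Gamma$ with probability $\varepsilon p$, or in neither. A randomized rule sees $(\Omega_0,\Gamma,\mathcal Y_{\Omega_0})$ and chooses $\Gamma'\subseteq\Gamma$. Then $\Omega=\Omega_0\cup\Gamma'$. We write $\mathfrak G_\varepsilon$ for this class.

We have $\mathfrak G_\varepsilon\subset\mathfrak G_{\rm MAR}$. Under any $g\in\mathfrak G_\varepsilon$, each entry is observed with conditional probability in $[p,(1+\varepsilon)p]$ given $\mathcal Y$. No value is altered, and no measurement is discarded.

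The target is $\theta=\mathcal T(1,1,0)$; by symmetry, the choice of entry is immaterial. Put
$$N=d^2d_3,\quad L=\log N,\quad n=pN,\quad D=rdd_3,\quad m=\frac nD=\frac{pd}{r},$$
$$\mathrm{se}=\sigma\sqrt{D/n},\qquad \rho=\frac{\lambda}{\sigma\sqrt{dd_3/p}}.$$
Here $\mathrm{se}$ is the order of the standard error in [16], and $\rho$ compares the signal with the spectral noise level. Corollary 3.1 of [16] assumes $\rho\gg\sqrt{d_3}\,L$.

## 3 Methodology and theoretical properties

Throughout, $C_0$ is a sufficiently large absolute constant.

**Assumption 3.1 (sampling rate).** We have $d\ge2$, $p\le1/2$, $pd_3\ge L$ and $n\ge C_0DL$.

The cost of follow-up is described by the factor
$$\psi_\varepsilon=1+\min\Big\{\varepsilon\Big(\frac D{\sqrt n}+\frac{\sqrt D}{\rho}\Big),\ \rho\sqrt{rd_3}\Big\}.$$
The second term in the minimum corresponds to the error of the estimator zero. For all $\rho\ge\sqrt d$, we have $\psi_\varepsilon\asymp1+\varepsilon D/\sqrt n$.

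### 3.1 A lower bound for entrywise inference

**Theorem 3.1 (lower bound).** Suppose that Assumption 3.1 holds, $\rho\ge1$, and $\mu\ge C_0\sqrt{1+L/r}$. Let $0<\varepsilon\le1$ and $x_*=c\,\mathrm{se}\,\psi_\varepsilon/L$.

1. Every estimator $\widehat\theta$ satisfies
$$\sup_{\mathcal T\in\Theta,\ g\in\mathfrak G_\varepsilon}\mathbb P\big(|\widehat\theta-\theta|\ge x_*\big)\ge0.1 .$$
2. Suppose an interval covers $\theta$ with probability at least $0.95$ throughout $\Theta\times\mathfrak G_\varepsilon$. Then, for some $\mathcal T\in\Theta$ and some value-independent $g\in\mathfrak G_\varepsilon$, its length is at least $x_*$ with probability at least $0.1$.

The proof is in Appendix B. The second statement rules out adaptation: an honest interval must be long even on certain data that are missing completely at random.

Apart from one horizontal and one lateral slice, the hard tensors resemble those simulated in [16], with an indicator left factor and a Gaussian right factor. They also satisfy the alignment condition of [16, Assumption 3.4] with constant $1/2$.

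**Example 3.1 (cubic tensors).** Under the conditions of Theorem 3.1, let $d_3=d$ and $\rho\ge\sqrt d$. Then
$$x_*\ \ge\ c\,\frac{\varepsilon\,\sigma\,r^{3/2}}{pL}.$$

- For fixed $r,p,\varepsilon$, the error is at least of order $\sigma/\log d$, whereas $\mathrm{se}\asymp\sigma/\sqrt d$.
- If $p=o(\varepsilon/L)$, then $x_*/\sigma\to\infty$. No solver can then meet the initialization requirement of [16, Assumption 3.2] uniformly.
- If $n\le DL^{O(1)}$ and $0<a\le1/2$, a reserve of $n^{1/2+a}$ entries inflates the error by $n^a/L^{O(1)}$.

### 3.2 An estimator that attains the bound

The following procedure is a variant of the matrix Dantzig selector [1]. It uses $p$, $\sigma$ and $\Theta$, but no other knowledge of the mechanism. We make no claim about its running time.

**Algorithm 1 (residual testing and refitting).**

1. *Testing.* Let $\widehat{\mathcal T}$ be any $\mathcal T'=\mathcal U'\mathcal S'\mathcal V'^\dagger\in\Theta$ whose residual $R'=\mathsf P_\Omega(\mathcal Y-\mathcal T')$ satisfies
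$$\|R'\|\le C_1\sigma\sqrt{pdd_3},\qquad \max_{i,j}\big\{\|R'_{i\cdot}\mathcal V'\|_F,\ \|\mathcal U'^\dagger R'_{\cdot j}\|_F\big\}\le C_1\sigma\sqrt{prd_3}. \tag{1}$$
Here $C_1$ is a large absolute constant. If there is no such tensor, take any element of $\Theta$.
2. *Refitting.* Let $\widetilde{\mathcal T}$ minimize $\|\mathsf P_\Omega(\mathcal Y-Z)\|_F$ over $Z$ in the tangent space at $\widehat{\mathcal T}$.

**Theorem 3.2 (upper bound under MAR).** Suppose that Assumption 3.1 holds and $n\ge C_0\mu^2DL^3$. For every $\mathcal T\in\Theta$ and $g\in\mathfrak G_{\rm MAR}$, with probability at least $1-C/N$,
$$N^{-1/2}\|\widehat{\mathcal T}-\mathcal T\|_F\le C\,\mathrm{se},\qquad \|\widehat{\mathcal T}-\mathcal T\|_{\max}\le C\mu^2\,\mathrm{se}\,\psi_1 .$$

The proof is in Appendix C. The first bound shows that average reconstruction error does not reveal the loss in Theorem 3.1.

### 3.3 How much follow-up can be tolerated

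We write $X=O_P(a)$ if, for every $\eta>0$, we have $|X|\le C_\eta a$ with probability at least $1-\eta-C/N$, where $C_\eta$ depends only on $\eta$. Let $\mathcal M$ be the basis tensor with $\theta=\langle\mathcal T,\mathcal M\rangle$, and put $\widetilde\theta=\langle\widetilde{\mathcal T},\mathcal M\rangle$.

**Theorem 3.3 (strong signals).** Assume the conditions of Theorem 3.2 and $\lambda\ge N^3\sigma$.

1. If $g\in\mathfrak G_\varepsilon$, then for a standard normal variable $G$,
$$\widetilde\theta-\theta=\frac{\sigma\|\mathsf P\mathcal M\|_F}{\sqrt p}\,G+O_P\Big(\mu^2\,\mathrm{se}\Big[\frac{\varepsilon D}{\sqrt n}+\sqrt\varepsilon+\sqrt{\frac Lm}\,\Big]\Big).$$
2. If $g\in\mathfrak G_{\rm MAR}$ does not depend on $\mathcal Y$, then $\widetilde\theta-\theta=O_P(\mu\,\mathrm{se})$.

The proof is in Appendix D. For bounded $\mu$ and an aligned entry, the first statement gives a normal limit with the variance of [16] whenever $\varepsilon D/\sqrt n\to0$.

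Let $\mathfrak R(\mathfrak G)$ be the smallest half-length of a fixed-length interval with coverage $0.95$ throughout $\Theta\times\mathfrak G$. The three theorems give the following.

**Corollary 3.1 (minimax length).** Suppose that Assumption 3.1 holds, $\rho\ge1$, $\mu=C_0\sqrt{1+L/r}$ and $n\ge C_0\mu^2DL^3$. Then
$$\frac cL\,\psi_1\le\frac{\mathfrak R(\mathfrak G_{\rm MAR})}{\mathrm{se}}\le CL\,\psi_1 .$$
If also $\lambda\ge N^3\sigma$, then for every $0<\varepsilon\le1$,
$$\frac cL\Big(1+\frac{\varepsilon D}{\sqrt n}\Big)\le\frac{\mathfrak R(\mathfrak G_\varepsilon)}{\mathrm{se}}\le CL\Big(1+\frac{\varepsilon D}{\sqrt n}\Big).$$

For such signals, the tolerable follow-up fraction is therefore $\sqrt n/D=r^{-1}\sqrt{p/d_3}$, up to logarithms. It shrinks as the video gets longer.

## 4 Conclusion and discussion

In the regime studied here, the interval length of [16] cannot be retained under general ignorable sampling, even when the sampling is nearly uniform. For polynomially strong signals, its order can be retained when the non-uniformity is independent of the values.

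The lower bound is a worst-case statement. Its mechanism is tailored to the tensor, and we do not claim that real receiver networks behave in this way. It also requires the two phases to be unlabelled, since an analyst who knows the core can use the core alone. Recording which measurements were routine can thus be worth a polynomial factor in interval length, although this information does not enter the likelihood.

We have not determined the logarithmic factors, or matched the dependence on small $\varepsilon$ at moderate signal strength. We have also not treated mechanisms that must act in chronological order.

## Appendix A. Preliminaries for the proofs

By scaling, take $\sigma=1$. Assumption 3.1 makes $N$, $d/r$ and $d/L$ larger than any prescribed constant. Put
$$\ell=\mu^2r/d,\qquad \gamma=\sqrt{\ell/p}=\mu/\sqrt m .$$
The rest of this appendix is used only for the upper bounds, where $\gamma^2\le1/(C_0L^3)$.

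**Sampling on the tangent space.** We have $\dim\mathbb S\le2D$, and $\|\mathsf Pe\|_F^2\le2\ell$ for every basis tensor $e$. The matrix Chernoff inequality [17, Theorem 1.1] bounds the probability of a relative deviation $u\le1$ by $2q\,e^{-u^2a/(3R)}$, for a sum of independent positive semidefinite $q\times q$ matrices of norm at most $R$ with total mean $aI$.

Hence a uniform mask $A$ of rate $p'\in[p,2p]$ satisfies $\|\mathsf P\mathsf P_A\mathsf P/p'-\mathsf P\|\le C\gamma\sqrt L$ with probability at least $1-1/N$. By stochastic ordering, with probability at least $1-C/N$, the set $A=\Omega$ satisfies
$$\tfrac p2\|Z\|_F^2\le\|\mathsf P_AZ\|_F^2\le3p\|Z\|_F^2\qquad(Z\in\mathbb S). \tag{2}$$
For follow-up mechanisms, the same holds for $\Omega_0$ and $\Omega_0\cup\Gamma$.

**Entries and slices.** Let $Z\in\mathbb S$, or let $Z=\mathcal T'-\mathcal T$ with $\mathcal T'\in\Theta$. In the first case set $\mathcal U'=\mathcal U$ and $\mathcal V'=\mathcal V$. In both cases $(I-\mathcal U\mathcal U^\dagger)Z(I-\mathcal V'\mathcal V'^\dagger)=0$. Expanding this identity and using incoherence gives
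$$|Z(i,j,k)|\le\sqrt\ell\,\big(\|Z_{i\cdot}\|_F+\|Z_{\cdot j}\|_F\big)+\ell\|Z\|_F . \tag{3}$$

The map $\mathsf Q_iZ=Z_{i\cdot}\mathcal V\mathcal V^\dagger$ is the orthogonal projection onto an $rd_3$-dimensional subspace of $\mathbb S$. Since $Z(I-\mathcal V\mathcal V^\dagger)$ lies in the range of $\mathcal U'$,
$$\|Z_{i\cdot}-\mathsf Q_iZ\|_F\le\sqrt\ell\,\|Z\|_F. \tag{4}$$
For $X=\mathsf Q_iZ$ we have $\|\mathsf P_AX\|_F^2=\langle X,\mathsf P_AZ\rangle-\langle\mathsf P_AX,Z_{i\cdot}-X\rangle$. So, whenever $A$ satisfies (2),
$$\|\mathsf Q_iZ\|_F\le\tfrac2p\|\mathsf Q_i\mathsf P_AZ\|_F+4\gamma\|Z\|_F. \tag{5}$$
The analogues of (4) and (5) hold for lateral slices.

## Appendix B. Proof of Theorem 3.1

We construct two priors on $\Theta\times\mathfrak G_\varepsilon$ that have different values of $\theta$ and similar laws for the data. That stopping rules bias sample means is classical [20]. We need the stronger fact that a hidden stopping rule can reproduce the entire law of a shifted sample.

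**Lemma B.1 (imitating a shift).** Consider $h\le d$ entries, where $m/2\le ph\le2m$, with values $y_i=\zeta+\xi_i$. Label them as in Definition 2.3. The core is observed, and with probability $q$ the whole reserve is observed as well. Let $\tau^2\ge1/m$ and $|\delta|\le c_1\varepsilon/\sqrt{mL}$, where $c_1$ is a small absolute constant.

There is a choice of $q\in[0,1]$, depending on $\zeta$, the label counts and the core average, with the following property. When $\zeta\sim\mathcal N(0,\tau^2)$, the law of the observed set and its values is within $N^{-2}$ in total variation of the law obtained with $\zeta\sim\mathcal N(\delta,\tau^2)$ and $q=1/2$.

The lemma is proved in Section B.1.

**Step 1: Three tubes.** Fix $0<\phi\le1$. Define real tubes $u_+,u_-,z$ by the Fourier coefficients
$$\mathbf u_\pm^{(t)}=e^{\mathrm i\pi t^2/d_3\pm\mathrm i\phi},\qquad \mathbf z^{(t)}=\frac{1-\omega^{2t}}{2\mathrm i}\,e^{-\mathrm i\pi t^2/d_3}\qquad(0<t<d_3/2),$$
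extended by conjugate symmetry. At self-conjugate frequencies, set $\mathbf u_\pm^{(t)}=1$ and $\mathbf z^{(t)}=0$.

Convolution with $u_\pm$ is orthogonal, and the two convolutions differ by at most $2\phi$ in operator norm. At every frequency, $(\mathbf u_+^{(t)}-\mathbf u_-^{(t)})\mathbf z^{(t)}=(1-\omega^{2t})\sin\phi$. Thus
$$(u_+-u_-)*z=(\mathbf 1_{\{0\}}-\mathbf 1_{\{2\}})\sin\phi . \tag{6}$$

Van der Corput's estimate [7, Theorem 2.2] states that $|\sum_{t\in I}e^{2\pi\mathrm if(t)}|\le C(|I|\sqrt a+1/\sqrt a)$ if $f''\equiv a>0$ on the interval $I$. Taking $f(t)=(t^2/2+tk)/d_3$ in the inverse Fourier transform gives
$$\|u_\pm\|_\infty\le C/\sqrt{d_3},\qquad\|u_+-u_-\|_\infty\le C\phi/\sqrt{d_3}. \tag{7}$$

**Step 2: Two random tensors.** Put $s=2\rho/\sqrt m=2\lambda\sqrt{r/N}$. Split $\{2,\dots,d\}$ into groups $I_1,\dots,I_r$ of sizes as equal as possible. For $a\le r$, let $v_{a1}=s\sqrt{d_3}\,z$, and for $j\ge2$ let the tubes $v_{aj}\sim\mathcal N(0,s^2I_{d_3})$ be independent. Define
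$$\mathcal T_\pm(i,j,:)=v_{aj}\quad(i\in I_a),\qquad\mathcal T_\pm(1,j,:)=r^{-1/2}\sum_a u_\pm*v_{aj}.$$
The first lateral slices are deterministic. By (6), they differ only at $(1,1,0)$ and $(1,1,2)$, and
$$\theta_+-\theta_-=s\sqrt{rd_3}\,\sin\phi. \tag{8}$$

We check membership in $\Theta$. Each Fourier slice equals $s\sqrt{d_3}\,AB$, where the $d\times r$ matrix $A$ has unit rows and $A^HA=\operatorname{diag}(|I_a|)+r^{-1}\mathbf 1\mathbf 1^\top$. The first column of the $r\times d$ matrix $B$ has norm $\sqrt r\,|\mathbf z^{(t)}|\le\sqrt r$. Its other entries are independent standard real or complex Gaussians.

Standard Gaussian bounds [19, Theorems 3.1.1 and 4.6.1] show that, with probability at least $1-1/N$, at all frequencies the singular values of $B$ lie within $C\sqrt{r+L}$ of $\sqrt d$ and its columns have norm at most $C\sqrt{r+L}$. On this event the nonzero singular values of $\mathcal T_\pm$ lie in $[1.8\lambda,2.2\lambda]$, and the incoherence is at most $C\sqrt{1+L/r}$. Hence $\mathcal T_\pm\in\Theta$. The mean of $|\mathbf z^{(t)}|^2$ over $t$ is $1/2$, which also gives the stated alignment.

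Neither of our mechanisms will use reserve entries in the first horizontal slice or the first lateral slice.

**Step 3: Coupling the tensors given the first horizontal slice.** Fix $j\ge2$ and condition on the set $O_j$ of core times in tube $(1,j)$. Write $v=(v_{aj})_a\in\mathbb R^{rd_3}$. The observations in that tube are $y=K_\pm v+\text{noise}$, where
$$K_\pm v=\Big(r^{-1/2}\sum_au_\pm*v_{aj}\Big)\Big|_{O_j},\qquad K_\pm K_\pm^\top=I .$$

Put $\tau^2=s^2/(1+s^2)$ and $b=s^2/\sqrt{1+s^2}$. Since $\rho\ge1$, we have $\tau^2\ge1/m$. Take independent standard Gaussian vectors $X,W$ and an independent $\zeta\sim\mathcal N(0,\tau^2I)$, and set
$$w^\pm=b\big[K_\pm^\top X+(I-K_\pm^\top K_\pm)W\big],\qquad v^\pm=w^\pm+\zeta,\qquad y=\sqrt{1+s^2}\,X. \tag{9}$$
Then $\operatorname{Cov}(v^\pm)=s^2I$, $\operatorname{Cov}(y)=(1+s^2)I$ and $\operatorname{Cov}(v^\pm,y)=s^2K_\pm^\top$. So $(v^\pm,y)$ has exactly the law of $(v,y)$ under the corresponding hypothesis.

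For a coordinate vector $e$, (7) gives
$$\|K_\pm e\|^2\le\frac{C|O_j|}{rd_3},\qquad\|(K_+-K_-)e\|^2\le\frac{C\phi^2|O_j|}{rd_3}.$$
Also $\|K_+-K_-\|\le2\phi$ and
$$K_+^\top K_+-K_-^\top K_-=K_+^\top(K_+-K_-)+(K_+-K_-)^\top K_- .$$
Each coordinate of $w^--w^+$ is therefore a centered Gaussian with variance at most $Cb^2\phi^2|O_j|/(rd_3)$.

Since $pd_3\ge L$, with probability at least $1-1/N$ we have, for all $j\ge2$, both $|O_j|\le Cpd_3$ and $\|w^--w^+\|_\infty\le Cb\phi\sqrt{pL/r}$. Choose
$$\phi=\min\Big\{1,\ \frac{c\,\varepsilon\sqrt r}{bL\sqrt{mp}}\Big\}. \tag{10}$$
On the same event, for all $j\ge2$,
$$\|w^--w^+\|_\infty\le c_1\varepsilon/\sqrt{mL}. \tag{11}$$

**Step 4: The mechanisms.** Call $I_a\times\{j\}\times\{k\}$, with $j\ge2$, a *fiber*. The signal on this fiber is the constant $v_{aj}(k)$.

Under the minus hypothesis, accept the reserve of each fiber by an independent fair coin. This mechanism is value-independent.

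Under the plus hypothesis, we specify a rule for each fixed $\mathcal T_+$. After reading the core of the first horizontal slice, the rule draws $(X,W,\zeta)$ for each $j$ from its conditional law in (9), given $v^+=v$ and $y$. If (11) fails, it uses fair coins. Otherwise it applies Lemma B.1 to each fiber. In doing so it subtracts the relevant coordinate of $w^+$ from the values, and takes $\delta$ to be that coordinate of $w^--w^+$.

For fixed $\mathcal T_+$, the vectors $v$ are constants of the rule, and the only data it reads are labels and core values. It therefore belongs to $\mathfrak G_\varepsilon$.

Now average over the prior, and condition on all the $O_j,X,W$. This fixes the same observations in the tubes $(1,j)$, $j\ge2$, under both hypotheses. The fibers are conditionally independent, with independent $\mathcal N(0,\tau^2)$ coordinates $\zeta$. When (11) holds, Lemma B.1 shows that the two laws of each fiber are within $N^{-2}$. There are at most $N$ fibers, so the laws of all data outside the first lateral slice are within $2/N\le0.01$.

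**Step 5: Conclusion.** The data in the first lateral slice are independent of the rest. Their two laws agree on the event that $(1,1,0)$ and $(1,1,2)$ are both unobserved, which has probability $(1-p)^2\ge1/4$. Conditioning each prior on $\mathcal T_\pm\in\Theta$ changes its data law by at most $1/N$. The two resulting laws are at total variation distance at most $0.76$.

It follows that any estimator errs by at least $(\theta_+-\theta_-)/2$ with probability at least $0.12$ under one of the priors. Under the minus prior, an honest interval contains both $\theta_+$ and $\theta_-$ with probability at least $0.95-0.76-0.05=0.14$.

We have $s/b=\sqrt{1+s^{-2}}\ge c(1+\sqrt m/\rho)$ and $r\sqrt{d_3/p}=\sqrt{D/m}=D/\sqrt n$. Substituting (10) in (8) gives
$$\theta_+-\theta_-\ge c\,\mathrm{se}\,(\psi_\varepsilon-1)/L .$$

To obtain the term $1$ in $\psi_\varepsilon$, use fair coins under both hypotheses and take $\phi=c/(s\sqrt{pdd_3})\le1$. Outside the first lateral slice, the Kullback–Leibler divergence is at most $2pdd_3s^2\phi^2=2c^2$. By Pinsker's inequality the argument above applies again, now with $\theta_+-\theta_-\ge c\,\mathrm{se}$. Taking the larger of the two separations proves the theorem. ∎

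### B.1 Proof of Lemma B.1

Let $f,F$ be the density and distribution function of $\mathcal N(0,\tau^2)$, and let $\tilde f,\tilde F$ be those of $\mathcal N(\delta,\tau^2)$. Let $J_1$ be the size of the core and $J_2$ the combined size of the core and reserve. Then
$$\mathbb E[J_2-J_1\mid J_1]=\frac{(h-J_1)\varepsilon p}{1-p},\qquad\mathbb E[J_2-J_1\mid J_2]=\frac{\varepsilon J_2}{1+\varepsilon}.$$
For $j_1<j_2$, define
$$x_1=\frac{j_2-j_1}{2\,\mathbb E[J_2-J_1\mid J_1=j_1]},\qquad x_2=\frac{j_2-j_1}{2\,\mathbb E[J_2-J_1\mid J_2=j_2]}\le\frac1\varepsilon,$$
$$\alpha=\frac{j_1j_2}{j_2-j_1}(x_1+x_2),\qquad\beta=x_2+\frac\alpha{j_2}.$$
If $1\le J_1<J_2$, put
$$q^\circ=\frac12+\frac{\alpha\,(\tilde F-F)(\zeta)\,(\bar y_{\rm core}-\zeta)+\beta\,(\tilde f-f)(\zeta)}{f(\zeta)} .$$
Otherwise put $q^\circ=1/2$. The rule $q$ is $q^\circ$ clipped to $[0,1]$. We first compute the signed measure produced by $q^\circ$.

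**The identity.** Fix an observed set $S$ of size $j\ge1$, with values $y_S$ and average $\bar y$. Let $\Phi(\zeta)=\prod_{i\in S}\varphi(y_i-\zeta)$, where $\varphi$ is the standard normal density.

If the reserve was rejected, then $\bar y_{\rm core}=\bar y$. If it was accepted, we must average over all cores of size $j_1$ inside $S$. Since $q^\circ$ is affine in $\bar y_{\rm core}$, this again replaces $\bar y_{\rm core}$ by $\bar y$. Now $\Phi'=j(\bar y-\zeta)\Phi$, so integration by parts gives
$$\int f\,\big(q^\circ-\tfrac12\big)\,\Phi\,d\zeta=\Big(\beta-\frac\alpha j\Big)\int(\tilde f-f)\,\Phi\,d\zeta .$$

On acceptance $j=j_2$, and the coefficient is $\beta-\alpha/j_2=x_2$. On rejection $j=j_1$ and the sign is reversed, so the coefficient is $\alpha/j_1-\beta=x_1$.

Weight these coefficients by the law of $(J_1,J_2)$ and sum over the other count. By their definitions, they contribute $\frac12\mathbb P(J_2=j)$ and $\frac12\mathbb P(J_1=j)$, apart from missing terms with $J_1=0$ or $J_1=h$. Write $\pi_j=\frac12\mathbb P(J_1=j)+\frac12\mathbb P(J_2=j)$. The density of $(S,y_S)$ is then
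$$\binom hj^{-1}\Big[\pi_j\int f\Phi+(\pi_j-\eta_j)\int(\tilde f-f)\Phi\Big],$$
where the missing terms $\eta_j\ge0$ satisfy
$$\sum_j\eta_j\le\mathbb P(J_1=h)+\varepsilon^{-1}\mathbb P(J_1=0<J_2)\le p^h+hp(1-p)^{h-1}\le Ce^{-cm}.$$
The target density is $\binom hj^{-1}\pi_j\int\tilde f\Phi$, and the empty set has the same mass under both measures. Their $L^1$ distance is thus at most $Ce^{-cm}$.

**Clipping.** Clipping changes the measure by at most $2\,\mathbb E|q-q^\circ|$ in $L^1$. With probability at least $1-N^{-20}$,
$$\tfrac12ph\le J_1\le\tfrac32ph,\quad J_2\le3ph,\quad|\zeta|\le C\tau\sqrt L,\quad|\bar y_{\rm core}-\zeta|\le C\sqrt{L/m}.$$
On this event $h-J_1\ge h/4$, so $\alpha\le Cm/\varepsilon$ and $\beta\le C/\varepsilon$. For every $\zeta$,
$$|\tilde F-F|/f\le|\delta|e^{|\delta\zeta|/\tau^2},\qquad\tilde f/f=e^{\delta\zeta/\tau^2-\delta^2/(2\tau^2)} .$$
Using $\tau^2\ge1/m$, we obtain $|q^\circ-\frac12|\le C|\delta|\sqrt{mL}/\varepsilon\le\frac12$. So no clipping occurs on this event.

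In all cases $\alpha,\beta\le Ch^3/\varepsilon$, and the last display gives $\mathbb E(q^\circ-\frac12)^2\le Ch^6\le CN^3$. By Cauchy–Schwarz, $\mathbb E|q-q^\circ|\le CN^{-8}$. Since $m\ge C_0L$, the total error is at most $N^{-2}$. ∎

## Appendix C. Proof of Theorem 3.2

The mask may depend on the noise, so we need a sampling bound that holds for all competing tensors at once.

**Lemma C.1.** Fix $\mathcal T\in\Theta$ and let $A$ be a uniform mask of rate $p\ge C_0\ell L^3$. With probability at least $1-1/N$,
$$\|\mathsf P_A(\mathcal T'-\mathcal T)\|_F^2\ge cp\|\mathcal T'-\mathcal T\|_F^2\qquad\text{for all }\mathcal T'\in\Theta.$$

The lemma is proved in Section C.1. Its conclusion passes to $\Omega$ by stochastic ordering. We work on this event, on (2), and on the event that each tube has at most $Cpd_3$ observations. Together they have probability at least $1-C/N$.

**Step 1: The true tensor passes the test.** Let $R=\mathsf P_\Omega\xi$. For a fixed tensor $W$, the MAR property implies that $\exp(\langle W,R\rangle-\frac12\|\mathsf P_\Omega W\|_F^2)$ is the likelihood ratio of $(\mathcal T+W,g)$ to $(\mathcal T,g)$. It has mean one. Rescaling $W$ and applying Markov's inequality gives
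$$\mathbb P\big(\langle W,R\rangle>x,\ \|\mathsf P_\Omega W\|_F^2\le v\big)\le e^{-x^2/(2v)} .$$

First take $W(i,j,k)=\operatorname{Re}(\bar a_ib_j\omega^{tk})$ for unit vectors $a,b\in\mathbb C^d$, with $v=Cpd_3$. A union bound over $t$ and over two $1/4$-nets of size $9^{2d}$ gives $\|R\|\le C_1\sqrt{pdd_3}$.

Next take unit tensors $W$ in the range of $\mathsf Q_i$, with $v=3p$. A $1/2$-net of size $5^{rd_3}$ gives $\|R_{i\cdot}\mathcal V\|_F\le C_1\sqrt{prd_3}$, and lateral slices are treated in the same way. Since $L\le\min(d,d_3)$, the tensor $\mathcal T$ satisfies (1) with probability at least $1-C/N$.

**Step 2: Frobenius error.** Let $\mathcal T'$ satisfy (1), and put $\Delta=\mathcal T'-\mathcal T$. Then $\mathsf P_\Omega\Delta=R-R'$ and $\|\Delta\|_*\le\sqrt{2r}\|\Delta\|_F$. Therefore
$$cp\|\Delta\|_F^2\le\langle R-R',\Delta\rangle\le C\sqrt{pD}\,\|\Delta\|_F,$$
which gives $\|\Delta\|_F\le C\sqrt{D/p}=C\sqrt N\,\mathrm{se}$.

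**Step 3: Slices and entries.** Let $X$ be a unit tensor in the range of $\mathsf Q_i$. The identity $\mathcal S\mathcal V^\dagger(I-\mathcal V'\mathcal V'^\dagger)=-\mathcal U^\dagger\Delta(I-\mathcal V'\mathcal V'^\dagger)$ implies
$$\|X(I-\mathcal V'\mathcal V'^\dagger)\|_*\le\|\mathcal V^\dagger(I-\mathcal V'\mathcal V'^\dagger)\|_F\le\|\Delta\|_F/\lambda .$$
Split $X$ into $X\mathcal V'\mathcal V'^\dagger$ and the remainder. By (1),
$$|\langle X,R'\rangle|\le C_1\sqrt{prd_3}+C_1p\|\Delta\|_F/\rho .$$
Also $|\langle X,R\rangle|\le C_1\sqrt{prd_3}$. These inequalities bound $\|\mathsf Q_i\mathsf P_\Omega\Delta\|_F$. By (4), (5) and $m\le d$,
$$\|\Delta_{i\cdot}\|_F\le C\sqrt{rd_3/p}+C(\gamma+\rho^{-1})\|\Delta\|_F\le C(\gamma+\rho^{-1})\sqrt{D/p}.$$
The same bound holds for $\Delta_{\cdot j}$. Hence (3) gives
$$\|\Delta\|_{\max}\le C\gamma(\gamma+\rho^{-1})\sqrt D\le C\mu^2\,\mathrm{se}\,\Big(\frac D{\sqrt n}+\frac{\sqrt D}\rho\Big).$$
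Finally, tensors in $\Theta$ have entries bounded by $3\lambda\ell$, so $\|\Delta\|_{\max}\le6\mu^2\,\mathrm{se}\,\rho\sqrt{rd_3}$. ∎

### C.1 Proof of Lemma C.1

We cover the set $\mathbb D=\{\Delta/\|\Delta\|_F:\ \Delta=\mathcal T'-\mathcal T\ne0,\ \mathcal T'\in\Theta\}$ in the max norm. Obtaining covers from mistake bounds follows [22]. The use of matrix entropy under diagonal and trace constraints follows [8].

**Step 1: A convex relaxation.** For $X\in\mathbb R^{2d\times2d\times d_3}$, let $\bar X$ be its block-circulant matrix and $X_{12}$ its upper right $d\times d\times d_3$ block. For $\nu>0$, let $\mathbb K_\nu$ consist of the pairs $(Z,X)$ with
$$Z\in\mathbb S,\quad\|Z\|_F\le1,\quad\bar X\succeq0,\quad\operatorname{Tr}\bar X\le\nu d_3,\quad\max_a\bar X_{aa}\le\beta:=48\ell/\nu .$$
Put $\Lambda(Z,X)=Z+X_{12}$. We claim that $\mathbb D$ lies in the union of $O(L)$ sets $\Lambda\mathbb K_\nu$.

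Indeed, $(I-\mathsf P)\Delta=B_1B_2^\dagger$, where
$$B_1=(I-\mathcal U\mathcal U^\dagger)\mathcal U'\mathcal S'^{1/2},\qquad B_2=(I-\mathcal V\mathcal V^\dagger)\mathcal V'\mathcal S'^{1/2}.$$
Their horizontal slices have squared Frobenius norm at most $12\ell\lambda$. Since $B_1=(I-\mathcal U\mathcal U^\dagger)\Delta\mathcal V'\mathcal S'^{-1/2}$, we have $\|B_1\|_F^2\le\|\Delta\|_F^2/\lambda$, and likewise for $B_2$.

Stack $B_1$ on $B_2$ to form $B$. Set $X=BB^\dagger/\|\Delta\|_F$ and $\nu_0=2\|\Delta\|_F/\lambda\le12\sqrt r$. Then $\operatorname{Tr}\bar X\le\nu_0d_3$ and $\bar X_{aa}\le\min(\nu_0,24\ell/\nu_0)$. So $(\mathsf P\Delta/\|\Delta\|_F,X)\in\mathbb K_\nu$ for the smallest $\nu\in\{\sqrt\ell,2\sqrt\ell,4\sqrt\ell,\dots\}$ with $\nu\ge\nu_0$. This proves the claim.

**Step 2: A strongly convex potential.** On $\mathbb K_\nu$ define
$$\Psi(Z,X)=2\ell\|Z\|_F^2+\frac\beta{d_3}\operatorname{Tr}\Big(\bar X\log\frac{\bar X}{\nu d_3}\Big).$$
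Its oscillation is at most $2\ell+C\beta\nu L\le C\ell L$.

Suppose $\bar X\succ0$ has eigenvalues $x_a$, and work in its eigenbasis. For any nonzero symmetric $E$, the second derivative of the trace in direction $\bar Y$ satisfies
$$\sum_{a,b}\bar Y_{ab}^2\,\frac{\log x_a-\log x_b}{x_a-x_b}\ \ge\ \sum_{a,b}\frac{2\bar Y_{ab}^2}{x_a+x_b}\ \ge\ \frac{(\operatorname{Tr}E\bar Y)^2}{\operatorname{Tr}\bar XE^2}.$$
The first inequality compares the logarithmic and arithmetic means, and the second is Cauchy–Schwarz.

Let $E$ be the $0/1$ matrix marking the $2d_3$ positions occupied by one entry $e$ of $Y_{12}$ and its transpose. Then $E^2$ is a coordinate projection of rank $2d_3$, so the right side is at least $2d_3Y_{12}(e)^2/\beta$. Moreover, $\|Z\|_{\max}^2\le2\ell\|Z\|_F^2$ on $\mathbb S$. Hence $\Psi$ is $1$-strongly convex for the seminorm $\|\Lambda(\cdot)\|_{\max}$. This extends to singular $\bar X$ by continuity.

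**Step 3: The cover.** Fix $a\in\mathbb K_\nu$ and $x>0$. Start from $\mathbb K^0=\mathbb K_\nu$, and let $a_q$ minimize $\Psi$ on $\mathbb K^q$. If some entry $e$ and sign $\varsigma$ satisfy $\varsigma\Lambda(a-a_q)(e)>x$, put
$$\mathbb K^{q+1}=\{a'\in\mathbb K^q:\ \varsigma\Lambda(a'-a_q)(e)\ge x\}.$$
This set contains $a$, and strong convexity gives $\Psi(a_{q+1})\ge\Psi(a_q)+x^2/2$.

The process stops within $C\ell L/x^2$ steps, with $\|\Lambda a_q-\Lambda a\|_{\max}\le x$. The final $\Lambda a_q$ is determined by the sequence of entries and signs. Thus $\mathbb D$ has an $x$-cover with at most $CL\exp(C\ell L^2/x^2)$ elements.

**Step 4: Level sets.** By (3), elements of $\mathbb D$ have entries bounded by $3\sqrt\ell$. Let $x$ range over the $O(L)$ powers of two in $[N^{-1/2}/4,\ 3\sqrt\ell]$. If $Z\in\mathbb D$ and $Z'$ is its approximant in the $x/4$-cover, then
$$\{|Z|\ge x\}\subseteq\{|Z'|\ge3x/4\}\subseteq\{|Z|\ge x/2\}.$$
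For a fixed set $S$, the bound $\mathbb Ee^{-|A\cap S|}\le e^{-p|S|/2}$ gives $\mathbb P(|A\cap S|\le p|S|/2-u)\le e^{-u}$. Apply this to the middle sets and take a union bound. With probability at least $1-1/N$, for all $Z\in\mathbb D$ and all levels $x$,
$$\big|A\cap\{|Z|\ge x/2\}\big|\ge\tfrac p2\big|\{|Z|\ge x\}\big|-C\ell L^2/x^2 .$$
Multiply by $x^2$ and sum over the levels. Entries smaller than $N^{-1/2}/2$ carry at most a quarter of $\|Z\|_F^2=1$, so
$$\tfrac{16}3\|\mathsf P_AZ\|_F^2\ge\tfrac3{32}\,p-C\ell L^3\ge cp. \qquad ∎$$

## Appendix D. Proof of Theorem 3.3

**Step 1: Reduction to the true tangent space.** Let $E\in\mathbb S$ be the least squares fit to $\xi$ on $\Omega$. Thus $E=\mathsf G\mathsf P_\Omega\xi$, where $\mathsf G=(\mathsf P\mathsf P_\Omega\mathsf P+I-\mathsf P)^{-1}\mathsf P$. Define $\mathsf P'$ and $\mathsf G'$ in the same way at $\widehat{\mathcal T}$.

By Theorem 3.2, $\Delta=\widehat{\mathcal T}-\mathcal T$ satisfies $\|\Delta\|_F\le C\sqrt N$. The singular projectors of the two tensors differ in spectral norm by at most $\eta:=\|\Delta\|/\lambda\le C\sqrt{d_3N}/\lambda$. Consequently
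$$\|\mathsf P'-\mathsf P\|\le2\eta,\qquad\|(I-\mathsf P')\mathcal T\|_F\le\eta\|\Delta\|_F,\qquad\|\mathsf G'-\mathsf G\|\le C\eta/p^2,$$
where the last bound uses (2). We have
$$\widetilde{\mathcal T}-\mathcal T=\mathsf G'\mathsf P_\Omega\xi+(\mathsf G'\mathsf P_\Omega-I)(I-\mathsf P')\mathcal T .$$
Since $p\ge1/d$, $\|\xi\|_F=O_P(\sqrt N)$ and $\lambda\ge N^3$, it follows that
$$\widetilde\theta-\theta=\langle\mathcal M,E\rangle+O_P(1/N).$$

If $\Omega$ is independent of $\xi$, then given $\Omega$, the variable $\langle\mathcal M,E\rangle$ is centered Gaussian. On the event (2), its variance is at most $4\gamma^2$. This proves the second statement.

**Step 2: The core fit.** Now let $g\in\mathfrak G_\varepsilon$. Define $\mathsf G_0$ and $E_0$ using $\Omega_0$ in place of $\Omega$, and put $H=\mathsf G_0\mathcal M$.

Given $\Omega_0$, the variable $\langle\mathcal M,E_0\rangle$ is centered Gaussian. By Appendix A, with probability at least $1-1/N$ its variance is $(1+O(\gamma\sqrt L))\|\mathsf P\mathcal M\|_F^2/p$. This gives the Gaussian term of the theorem, with error $O_P(\gamma^2\sqrt L)$. The normal equations give
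$$\langle\mathcal M,E-E_0\rangle=\langle H,\mathsf P_{\Gamma'}\xi\rangle-\langle H,\mathsf P_{\Gamma'}E\rangle . \tag{12}$$

Let $\times$ denote the union of the first horizontal and first lateral slices, and let subscripts denote restriction. We have $\|H\|_F\le C\sqrt\ell/p$.

For a unit tensor $Z$ supported off $\times$, put $W=\mathsf G_0Z$. Then $\|W\|_F\le2/p$ and $\mathsf Q_1\mathsf P_{\Omega_0}W=\mathsf Q_1Z=0$, and similarly for the lateral slice. By (3)–(5), $|\langle H,Z\rangle|=|\langle\mathcal M,W\rangle|\le C\gamma\sqrt\ell/p$. Thus $\|H_{\times^c}\|_F\le C\gamma\sqrt\ell/p$.

Given $\Omega_0$ and $\xi$, each entry belongs to $\Gamma$ with probability at most $2\varepsilon p$. Given $\Omega_0$, the entries of $E_0$ have variances at most $4\gamma^2$, with sum at most $4D/p$. Markov's inequality gives
$$\begin{aligned}
\|\mathsf P_\Gamma H\|_F&=O_P(\gamma\sqrt\varepsilon), & \|\mathsf P_\Gamma H_{\times^c}\|_F&=O_P(\gamma^2\sqrt\varepsilon),\\
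\|\mathsf P_\Gamma E_0\|_F&=O_P(\sqrt{\varepsilon D}), & \|\mathsf P_\Gamma(E_0)_\times\|_F&=O_P(\gamma\sqrt{\varepsilon D}).
\end{aligned} \tag{13}$$

**Step 3: The effect of follow-up.** The difference $E_1=E-E_0$ solves
$$\mathsf P\mathsf P_\Omega E_1=\mathsf P\mathsf P_{\Gamma'}(\xi-E_0).$$
The set $\Gamma'$ is chosen without seeing $\xi_\Gamma$. So every fixed orthogonal projection $\mathsf Q$ satisfies $\mathbb E\|\mathsf Q\mathsf P_{\Gamma'}\xi\|_F^2\le\varepsilon p\operatorname{rank}\mathsf Q$. Also $\|\mathsf P\mathsf P_\Gamma\|\le\sqrt{3p}$ by (2). Using (13) and $rd_3\le\gamma^2D$, we obtain
$$\|\mathsf P\mathsf P_\Omega E_1\|_F=O_P(\sqrt{\varepsilon pD}),\qquad\|\mathsf Q_1\mathsf P_\Omega E_1\|_F=O_P(\gamma\sqrt{\varepsilon pD}).$$

By (2) and (5), $\|E_1\|_F=O_P(\sqrt{\varepsilon D/p})$ and $\|\mathsf Q_1E_1\|_F=O_P(\gamma\sqrt{\varepsilon D/p})$. Then (2) and (4) give $\|\mathsf P_\Gamma E_1\|_F=O_P(\sqrt{\varepsilon D})$ and
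$$\|\mathsf P_\Gamma(E_1)_{1\cdot}\|_F\le\sqrt{3p}\,\|\mathsf Q_1E_1\|_F+\sqrt\ell\,\|E_1\|_F=O_P(\gamma\sqrt{\varepsilon D}).$$
The lateral slice is handled in the same way. Hence the second line of (13) holds with $E$ in place of $E_0$.

The first term in (12) is conditionally centered Gaussian with variance at most $\|\mathsf P_\Gamma H\|_F^2$, so it is $O_P(\gamma\sqrt\varepsilon)$. The second is bounded in absolute value by
$$\|\mathsf P_\Gamma H\|_F\,\|\mathsf P_\Gamma E_\times\|_F+\|\mathsf P_\Gamma H_{\times^c}\|_F\,\|\mathsf P_\Gamma E\|_F=O_P(\varepsilon\gamma^2\sqrt D).$$
Finally, $\gamma=\mu\,\mathrm{se}$ and $\gamma^2\sqrt D=\mu^2\,\mathrm{se}\,D/\sqrt n$, which proves the first statement. ∎

## References

[1] E. J. Candès and Y. Plan, *Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements*, IEEE Trans. Inform. Theory, 57 (2011).

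[2] Y. Chen, J. Fan, C. Ma, and Y. Yan, *Inference and uncertainty quantification for noisy matrix completion*, Proc. Natl. Acad. Sci. USA, 116 (2019).

[3] X. Chen, X. Niu, G. Xu, and J. Zhu, *Noisy matrix completion under informative missingness*, arXiv:2610.04859.

[4] Y. Cheng and R. Ge, *Non-convex matrix completion against a semi-random adversary*, COLT, 2018.

[5] C. Duan, J. Li, and D. Xia, *Online policy learning and inference by matrix completion*, arXiv:2404.17398.

[6] X. Gao, B. Chen, and Y. Cheng, *Semi-random noisy and one-bit matrix completion via nonconvex optimization*, AISTATS, 2026.

[7] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.

[8] E. Hazan, S. Kale, and S. Shalev-Shwartz, *Near-optimal algorithms for online matrix prediction*, COLT, 2012.

[9] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright, *Near-optimal inference in adaptive linear regression*, arXiv:2107.02266.

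[10] M. E. Kilmer and C. D. Martin, *Factorization strategies for third-order tensors*, Linear Algebra Appl., 435 (2011).

[11] K. G. Larsen, C. Pabbaraju, and A. Shetty, *Learning with monotone adversarial corruptions*, arXiv:2601.02193.

[12] L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang, *Statistical limits of adaptive linear models: low-dimensional estimation and inference*, arXiv:2310.00532.

[13] W. Ma and D. Xia, *Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps*, arXiv:2410.11225.

[14] J. M. Robins and Y. Ritov, *Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models*, Stat. Med., 16 (1997).

[15] D. B. Rubin, *Inference and missing data*, Biometrika, 63 (1976).

[16] J. Shang, J. Li, and Y. Chen, *Uncertainty quantification for noisy low-tubal-rank tensor completion*, arXiv:2604.10353.

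[17] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

[18] K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi, *High-dimensional estimation with missing data: statistical and computational limits*, arXiv:2603.16712.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] J. Whitehead, *On the bias of maximum likelihood estimation following a sequential test*, Biometrika, 73 (1986).

[21] D. Xia and M. Yuan, *Statistical inferences of linear forms for noisy matrix completion*, J. R. Stat. Soc. Ser. B, 83 (2021).

[22] T. Zhang, *Covering number bounds of certain regularized linear function classes*, J. Mach. Learn. Res., 2 (2002).
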